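# The exact order of the alignment error between spectral embeddings of correlated graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral methods for vertex nomination embed two graphs, rotate one embedding onto the other, and rank vertices by distance. Their accuracy depends on the largest distance between the two embedded copies of a vertex. We determine this distance up to a constant factor for $\rho$-correlated generalized random dot product graphs. The result covers every correlation at which the expected number of disagreeing edges diverges, and expected degrees down to a constant multiple of $\sqrt{\log n/\log\log n}$. The earlier upper bound of Zheng, Lyzinski, Priebe and Tang needs degrees of order at least $\log^4 n$ and has a remainder that does not decrease with $\rho$. We remove that remainder, and our lower bound shows that the leading term of the earlier bound needs an extra factor $\sqrt{\log n}$. For sub-logarithmic degrees a new term appears, caused by disagreeing edges at vertices of high degree. The proof joins the two graphs by a reversible Markov chain and writes the change along the chain as a difference of two martingales.

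## 1 Introduction

The same population is often recorded in two networks, such as an online friendship graph and a survey. Vertex nomination between graphs starts from a vertex of the first network and ranks the vertices of the second, with the aim of placing the true counterpart near the top. The spectral procedures of Agterberg et al. (2020) and Zheng et al. (2022) embed both graphs in $\mathbb R^d$ and compare the points after an orthogonal alignment. A guarantee for all query vertices at once requires a bound on the largest row of the difference between the aligned embeddings.

The main theorem of Zheng et al. (2022) is such a bound. Consider two $\rho$-correlated graphs on $n$ vertices, with sparsity factor $\gamma$ and $n\gamma\gtrsim\log^4n$. The theorem states that their embeddings satisfy
$$\min_{W\in\mathbb O_d}\|\hat X_1W-\hat X_2\|_{2\to\infty}=(1-\rho)^{1/2}O_p(n^{-1/2})+O_p\big((\log n)^{2c}n^{-1}\gamma^{-1/2}\big)\tag{1}$$
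for some $c>0$. The proof expands each embedding around the latent positions, following Rubin-Delanchy et al. (2022), and subtracts the two expansions.

Sharper single-graph expansions are available for degrees of roughly logarithmic order or more (Abbe et al., 2020; Lei, 2019; Xie, 2024; Tang and Cape, 2025). Subtracting two of them still leaves a remainder that ignores $\rho$, and this matters most when the graphs are nearly identical. For correlated pairs, Pantazis et al. (2022) prove row-wise central limit theorems at a fixed correlation. Bordenave and Lee (2022) study the overlap of eigenvectors under edge resampling. To our knowledge, no earlier result gives the order of the left side of (1) as $\rho\to1$.

This paper finds that order, with matching upper and lower bounds, and allows degrees far below $\log n$. We also give a uniform expansion of the difference whose error is small relative to the difference itself.

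The main step is a forward–backward martingale decomposition, an idea due to Lyons and Zheng (1988) and used for Markov chains by Naor et al. (2006). We arrange it so that only the effect of *adding* an edge has to be estimated, as in the inequalities of Bobkov and Ledoux (1998). We also use a series expansion in the noise matrix (see Cape et al., 2019), leave-one-out comparisons (see Abbe et al., 2020), and the exponential inequality of Pinelis (1994).

## 2 Methodology

We write $M_i$ for the $i$th row of a matrix $M$, $\|M\|$ for its spectral norm, and $\|M\|_{2\to\infty}=\max_i\|M_i\|$. The set of $d\times d$ orthogonal matrices is $\mathbb O_d$. An event holds with high probability (w.h.p.) if its probability tends to one. The procedure we study is that of Zheng et al. (2022). For the analysis, corresponding vertices carry the same label.

### 2.1 Adjacency spectral embedding

Let $A_1,A_2$ be the adjacency matrices. Let the diagonal matrix $\hat S_a$ hold the $d$ eigenvalues of $A_a$ of largest modulus, and let $\hat U_a$ hold corresponding orthonormal eigenvectors. The embedding of $A_a$ is $\hat X_a=\hat U_a|\hat S_a|^{1/2}$.

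### 2.2 Orthogonal Procrustes and quadratic program

Given a seed set $\mathcal I$, let $\hat W$ minimize $\|(\hat X_1W-\hat X_2)_{\mathcal I}\|_F$ over $\mathbb O_d$. Put $\hat c_{ij}=\|(\hat X_1\hat W)_i-(\hat X_2)_j\|$. For $\lambda>0$, let $\hat D_\lambda$ minimize
$$\sum_{i,j}\hat c_{ij}D_{ij}+\lambda\|D\|_F^2$$
over nonnegative matrices with all row and column sums equal to $n$ and with $D_{ii}=n$ for $i\in\mathcal I$. Sorting row $i$ of $\hat D_\lambda$ gives the nomination list for vertex $i$.

## 3 Theoretical Results

**Definition 1** ($\rho$-correlated GRDPG). Let $P=\gamma XI_{p,q}X^\top$, where $X\in\mathbb R^{n\times d}$, $\gamma\in(0,1]$, $I_{p,q}=\mathrm{diag}(I_p,-I_q)$, and $0\le P_{ij}\le\gamma$. Symmetric matrices $A_1,A_2$ form a $\rho$-correlated generalized random dot product graph if the pairs $(A_1(i,j),A_2(i,j))$, $i\le j$, are independent, with Bernoulli$(P_{ij})$ marginals and covariance $\rho P_{ij}(1-P_{ij})$.

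Loops are thus correlated in the same way as other edges. The dimension $d$ is fixed, while $X$, $\gamma$ and $\rho$ may depend on $n$. Random latent positions are handled by conditioning on them. Put
$$L=\log n,\qquad\Delta=n\gamma,\qquad\mu=(1-\rho)\Delta .$$
Here $\Delta$ is the scale of the degrees, and $\mu$ is the scale of the number of disagreeing edges at a vertex. For a fixed $\kappa\in(0,1)$, consider the following conditions.

1. $P$ has rank $d$, and its nonzero eigenvalues have modulus at least $\kappa\Delta$.
2. $\Delta\ge C_0\sqrt{L/\log L}$.
3. $P_{ij}\ge\kappa\gamma$ and $\max(1,1-\rho)P_{ij}\le1-\kappa$ for all $i,j$.

To state the rate, let
$$\psi(x)=\sqrt{xL}+\frac{L}{\log(e+L/x)},\qquad\ell=\log(n\mu),\qquad y=\frac{\ell}{\Delta\,\psi(\mu)},$$
and define
$$R=\psi(\mu)\Big(1+\frac{y}{\log(e+y)}\Big),\qquad\varepsilon_n=\frac{R}{n\sqrt\gamma},\qquad\eta=\Delta^{-1/4}+\frac{\sqrt{L/\log L}}{\Delta}.\tag{2}$$

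Write $P=USU^\top$, where $U$ has $d$ orthonormal columns and the diagonal matrix $S$ lists the positive eigenvalues first. Let $W_a$ be the orthogonal polar factor of $\hat U_a^\top U$, and set
$$Y_a=\hat X_aW_a,\qquad Z=Y_1-Y_2,\qquad E=A_1-A_2 .$$
The rows of $Z$ have the same norms as those of $\hat X_1W_1W_2^\top-\hat X_2$.

**Theorem 1.** *There are positive constants $C_0,C,c$, depending only on $d$ and $\kappa$, such that the following hold under Conditions 1 and 2.*

*(a) If $n\mu\to\infty$, then w.h.p.*
$$\|Z\|_{2\to\infty}\le C\varepsilon_n,\qquad\big\|Z-EA_2U|S|^{-3/2}\big\|_{2\to\infty}\le C\eta\,\varepsilon_n .$$

*(b) If $n\mu\to\infty$ and Condition 3 also holds, then w.h.p.*
$$c\,\varepsilon_n\le\min_{W\in\mathbb O_d}\|\hat X_1W-\hat X_2\|_{2\to\infty}\le C\varepsilon_n .$$

*(c) For every sequence $\rho$ we have $\|Z\|_F=O_p(\sqrt{1-\rho})$. For every deterministic vertex $i=i(n)$,*
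$$Z_i=\big(EU|S|^{-1/2}I_{p,q}\big)_i+O_p\Big(\eta\sqrt{\tfrac{1-\rho}{n}}\Big)=O_p\Big(\sqrt{\tfrac{1-\rho}{n}}\Big).$$

Condition 1 holds when $n^{-1}X^\top XI_{p,q}$ converges to an invertible matrix, which is the assumption used in the proof of (1). Condition 2 replaces the requirement $\Delta\gtrsim\log^4n$. Its order is the natural limit for this embedding: below it, the top eigenvalue of an Erdős–Rényi graph is governed by the maximum degree rather than by $P$ (Krivelevich and Sudakov, 2003). Condition 3 is needed only for the lower bound.

The assumption $n\mu\to\infty$ excludes only the case of boundedly many disagreeing edges. If $n\mu=O(1)$, part (c) already gives $\|Z\|_{2\to\infty}=O_p(n^{-1}\gamma^{-1/2})$.

The table lists the main cases of (2), with $\alpha\in(0,1)$ fixed.

| Disagreements per vertex | Degrees | Order of $\varepsilon_n$ |
|---|---|---|
| $\mu\ge L$ | any | $\sqrt{(1-\rho)L/n}$ |
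| $1/n\ll\mu\le L$ | $\Delta\ge L$ | $\dfrac{1}{n\sqrt\gamma}\cdot\dfrac{L}{\log(e+L/\mu)}$ |
| $\mu=n^{-\alpha}$ | $\Delta\ge L$ | $\dfrac1{n\sqrt\gamma}$ |
| $\mu=n^{-\alpha}$ | $\Delta\le L$ | $\dfrac{1}{n\sqrt\gamma}\cdot\dfrac{L/\Delta}{\log(e+L/\Delta)}$ |

The first line shows that (1) cannot hold as stated. For fixed $\rho<1$ and $\gamma$, it would give $O_p(n^{-1/2})$, whereas the true order is $\sqrt{\log n/n}$. The factor is lost in Lemma 6 of Zheng et al. (2022), where a bound for one entry is applied to a maximum over $n$ rows. Part (c) shows that their leading term is valid for each individual vertex, and that no additive remainder is then needed, however fast $\rho\to1$.

The second and third lines replace the unspecified power of $\log n$ in (1) by the exact factor. The last line reflects a different mechanism. A disagreeing edge $\{i,k\}$ moves vertex $i$ in proportion to the degree of $k$, and for $\Delta\ll L$ some degrees are much larger than $\Delta$. This is why $A_2$ appears in the expansion in (a).

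The alignment $W_1W_2^\top$ depends on the unknown matrix $U$. The next result shows that a bounded number of seeds achieves the same rate, and gives the consequence for the quadratic program. Let $D_\lambda^\circ$ be the solution obtained when the second graph is compared with itself, that is, with costs $\|(\hat X_2)_i-(\hat X_2)_j\|$.

**Proposition 1.** *Assume Condition 1, $\eta\to0$ and $n\mu\to\infty$. Let $\mathcal I$ be a deterministic set of bounded size such that the $d$th singular value of $\sqrt n\,U_{\mathcal I}$ is bounded away from zero. Then $\|\hat X_1\hat W-\hat X_2\|_{2\to\infty}\le C\varepsilon_n$ w.h.p., and*
$$\frac{\|\hat D_\lambda-D^\circ_\lambda\|_F}{\|D^\circ_\lambda\|_F}=\frac1\lambda\,O_p\Big(\sqrt{\tfrac{1-\rho}{n}}\Big).$$

## 4 Conclusion

We have determined the order of the largest alignment error between the spectral embeddings of two correlated graphs. The range covered runs from independent graphs to graphs that differ in a slowly growing number of edges. Orthogonal Procrustes with a few well-placed seeds attains this order, and under Condition 3 no orthogonal alignment improves on it. We have not identified the leading constant or the best value of $C_0$, and the rank is fixed throughout. Turning the bound into a sharp estimate for the rank of the true match would also require control of the local spacing of the embedded points.

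## A Proof of Proposition 1

We use the notation and results of Appendix B. Let $O=W_1^\top\hat WW_2$, so that
$$(\hat X_1\hat W-\hat X_2)W_2=Y_1O-Y_2=ZO+Y_2(O-I).$$
Optimality of $\hat W$ gives $\|(Y_1O-Y_2)_{\mathcal I}\|_F\le\|Z_{\mathcal I}\|_F$. By Theorem 1(c),
$$\|(Y_2)_{\mathcal I}(O-I)\|_F\le2\|Z_{\mathcal I}\|_F=O_p(\sqrt{\gamma\mu}/\Delta).$$

Lemma 1 gives $\|(Y_2-U|S|^{1/2})_i\|\le C\sqrt\gamma\,\tau\,\omega_i(A_2)$. Here $\tau\to0$, and $\omega_i(A_2)=O_p(1)$ by Lemma 5(ii). The $d$th singular value of $\gamma^{-1/2}(Y_2)_{\mathcal I}$ is therefore bounded away from zero w.h.p., and $\|O-I\|=O_p(\sqrt\mu/\Delta)$.

The same row bound and Lemma 5(iv) give $\|Y_2\|_{2\to\infty}\le C\sqrt\gamma(1+\psi(\Delta)/\Delta)$ w.h.p. By (4), $\|Y_2(O-I)\|_{2\to\infty}=o_p(\varepsilon_n)$. Together with Theorem 1(a), this proves the first claim.

Since $\|Y_2\|_F^2\le2d\Delta$ w.h.p., we also have $\|\hat X_1\hat W-\hat X_2\|_F=O_p(\sqrt{1-\rho})$. By the triangle inequality, the two cost matrices differ by $O_p(\sqrt{n(1-\rho)})$ in Frobenius norm. We finish as in Zheng et al. (2022). The solution of the program is the projection of $-1/(2\lambda)$ times the cost matrix onto a fixed convex set. This projection is 1-Lipschitz, and every feasible $D$ has $\|D\|_F\ge n$. ∎

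## B Proof of Theorem 1

We first derive the theorem from six lemmas and then prove them. The proof of each lemma uses only lemmas stated after it. Throughout, $n$ is large and $\rho<1$, since the case $\rho=1$ is trivial. The constants $c,C$ may change from line to line and depend only on $d$ and $\kappa$, not on $C_0$. Put
$$r=C_1\eta\Delta,\qquad\tau=\frac{2r}{\kappa\Delta},\qquad b=\Delta^{1/4},\qquad u=\sqrt n\,U,$$
where $C_1\ge1$ is an absolute constant fixed in Lemma 5. Since $\eta\le2/C_0$, we can make $\tau$ as small as needed by taking $C_0$ large. In particular, $\Delta^{3/4}\le r\le\Delta$. From $U=PUS^{-1}$ we get $\|u_i\|\le1/\kappa$. Note also that $\|P\|\le\Delta$, $\ell\le3L$ and $\varepsilon_n=\sqrt\gamma R/\Delta$.

**Elementary estimates.** The function $\psi$ is increasing, $\psi(2x)\le2\psi(x)$, and $\psi(x)\ge1/2$ for $x\ge1/n$. Treating $\Delta\ge L^{2/3}$ and $\Delta<L^{2/3}$ separately gives, with absolute constants,
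$$\Delta+\psi(\Delta)\le C(\eta\Delta)^2,\qquad(\eta\Delta)^2\le C\Delta\psi(\Delta).\tag{3}$$
If $n\mu\ge1$, then
$$\sqrt\mu\,\big(1+\psi(\Delta)/\Delta\big)=o(\psi(\mu)).\tag{4}$$
Indeed, the left side is at most $2\sqrt\mu(1+L/\Delta)$, and $\sqrt\mu\le\psi(\mu)/\sqrt L$. If $\mu\le L^{-2}$, then $\sqrt\mu L/\Delta\to0$. Otherwise $\psi(\mu)\ge cL/\log L$, while $\sqrt\mu L/\Delta\le2L/\sqrt\Delta=o(L/\log L)$.

Let $\Phi(x)=e^x-1-x$ for $x\ge0$. This function is convex and increasing, and $\Phi(ax)\le a^2\Phi(x)$ for $a\in[0,1]$. We have $L/\psi(x)\le\min\{\sqrt{L/x},\log(e+L/x)\}$. Using the first bound for $x\ge L$ and the second for $x<L$ gives
$$x\,\Phi(L/\psi(x))\le4L.\tag{5}$$
For $x_1,\dots,x_n\ge0$ and $\beta\ge1$,
$$\frac1n\sum_je^{\beta x_j}\le e^{K\beta}\quad\Longrightarrow\quad\frac1n\sum_j\Phi(sx_j)\le\Phi(C_Ks)\ \text{ for }0\le s\le\beta.\tag{6}$$
For $s\ge1$, Jensen's inequality bounds the average by $e^{Ks}$. For $s\le1$, the scaling property bounds it by $s^2e^K$.

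**The decomposition.** Let $\mathcal G$ be the set of symmetric matrices $A$ for which $N=A-P$ satisfies $\|N\|\le r/8$. Let $\mathbb H$ be the Hilbert space of square-summable sequences in $\mathbb R^d$. By Parseval's identity, we may regard its elements as power series in a variable $\zeta$ on the unit circle, with the $L^2$ norm. For $A\in\mathcal G$ define
$$w^{[k]}(A)=(N/r)^ku,\qquad w(A)=\sum_{k\ge0}\zeta^kw^{[k]}(A)=(I-\zeta N/r)^{-1}u .$$
The rows $w_i(A)$ belong to $\mathbb H$. Their norms $\omega_i(A)=\|w_i(A)\|$ satisfy $\sum_i\omega_i^2\le2dn$.

By Lemma 5(i), $A_1,A_2\in\mathcal G$ w.h.p. Put $N_a=A_a-P$ and $\delta=w(A_1)-w(A_2)$. With the matrices $B_k$ of Lemma 1,
$$\begin{aligned}Z={}&\underbrace{EU|S|^{-1/2}I_{p,q}}_{T_1}+\underbrace{(EN_2+N_1E)U|S|^{-3/2}}_{T_2}\\&+\underbrace{\sum_{k=1}^2\delta^{[k]}\big(B_k(A_1)-B_k(P)\big)+\sum_{k\ge3}\delta^{[k]}B_k(A_1)}_{T_3}+\underbrace{\sum_{k\ge0}w^{[k]}(A_2)\big(B_k(A_1)-B_k(A_2)\big)}_{T_4},\end{aligned}$$
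because $T_k=\delta^{[k]}B_k(P)$ for $k=1,2$. With $g=g(A_1,A_2)$ as in Lemma 1, we obtain
$$\begin{aligned}\|(T_1)_i\|&\le C\sqrt\gamma\,\|(Eu)_i\|/\Delta,&\|(T_2)_i\|&\le C\sqrt\gamma\,\tau^2\|\delta_i\|,\\\|(T_3)_i\|&\le C\sqrt\gamma\,\big(\tau\|(Eu)_i\|/\Delta+\tau^3\|\delta_i\|\big),&\|(T_4)_i\|&\le C\sqrt\gamma\,g\,\big(1+\tau\omega_i(A_2)\big).\end{aligned}\tag{7}$$

The entries $E_{ij}$, $i\le j$, are independent and centered, with $\mathbb EE_{ij}^2\le2\mu/n$. Hence $\mathbb E\|(Eu)_i\|^2\le C\mu$ and $\mathbb E\|U^\top EU\|_F^2\le C\mu/n$. Using Lemma 2(i) and $\tau\ge n^{-1/2}$,
$$g\le\frac C\Delta\|U^\top EU\|+C\tau^2\Big(\frac1n\sum_i\|\delta_i\|^2\Big)^{1/2}=O_p(\tau\sqrt\mu/\Delta).\tag{8}$$

*Part (a).* Apply Lemmas 2(ii) and 3 in (7). W.h.p., $T_1$ and $T_2$ have $2\to\infty$ norm at most $C\varepsilon_n$, and $\|T_3\|_{2\to\infty}\le C\tau\varepsilon_n$. Lemma 5(iv), (8) and (4) give $\|T_4\|_{2\to\infty}=o_p(\tau\varepsilon_n)$. Since $A_2U=US+N_2U$,
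$$T_1+T_2=EA_2U|S|^{-3/2}+N_1EU|S|^{-3/2}.$$
By Lemma 3, the last term has $2\to\infty$ norm at most $C\tau\varepsilon_n$ w.h.p. As $\tau\le C\eta$, this proves (a).

*Part (c).* Lemmas 2(i) and 5(ii) give $\|\delta_i\|=O_p(\sqrt\mu/r)$ and $\omega_i(A_2)=O_p(1)$. Substitute these and (8) in (7), and note that $\sqrt{\gamma\mu}/\Delta=\sqrt{(1-\rho)/n}$. This gives the claim for row $i$. For the Frobenius norm, square (7) and sum over $i$, using the same second-moment bounds and $\sum_i\omega_i^2\le2dn$.

*Part (b).* The upper bound follows from (a). For $C_0$ large, (a) and Lemma 4 provide w.h.p. a vertex $i$ with $\|Z_i\|\ge c\varepsilon_n$ and $\|(Y_2)_i\|\le C\sqrt\gamma$. Take any $O\in\mathbb O_d$ and put $\Theta=\|Y_1O-Y_2\|_{2\to\infty}$. We have $Y_1O-Y_2=ZO+Y_2(O-I)$, and the singular values of $Y_2$ are at least $c\sqrt\Delta$. Thus $c\sqrt\Delta\,\|O-I\|\le\sqrt n\,\Theta+\|Z\|_F$, and
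$$c\varepsilon_n\le\|Z_i\|\le\Theta+C\sqrt\gamma\,\|O-I\|\le C\Theta+Cn^{-1/2}\|Z\|_F .$$
The last term does not depend on $O$. It is $o_p(\varepsilon_n)$ by (c), because $R\ge\sqrt{\mu L}$. ∎

**Lemma 1.** *For $A\in\mathcal G$, the aligned embedding of $A$ equals $\sum_{k\ge0}w^{[k]}(A)B_k(A)$ for certain $d\times d$ matrices $B_k(A)$. They satisfy $B_k(P)=n^{-1/2}|S|^{1/2}(rS^{-1})^k$ and, for $A,A'\in\mathcal G$,*
$$\|B_k(A)\|\le C\sqrt\gamma\,\tau^k,\qquad\|B_k(A)-B_k(A')\|\le C\sqrt\gamma\,\tau^kg(A,A'),$$
*where*
$$g(A,A')=n^{-1/2}\sum_{k\ge1}\tau^k\big\|U^\top\big(w^{[k]}(A)-w^{[k]}(A')\big)\big\|\le\tau .$$

*Proof.* The bound $g\le\tau$ follows from $\|N/r\|\le1/8$. Let $\mathcal C$ consist of the two circles with diameters $\pm[\kappa\Delta/2,2\Delta]$. By Weyl's inequality, $\mathcal C$ encloses exactly the $d$ eigenvalues of $A$ of largest modulus, and $\|(z-A)^{-1}\|\le C/\Delta$ on $\mathcal C$. Also $|r/z|\le\tau$ on $\mathcal C$.

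Put $H_A(z)=I+SU^\top(z-A)^{-1}U$, so that $\|H_A(z)\|\le C$. The resolvent identity gives
$$(z-A)^{-1}U=(z-N)^{-1}UH_A(z),\qquad H_A(z)^{-1}=I-SU^\top(z-N)^{-1}U .$$
Expanding $(z-N)^{-1}=z^{-1}\sum_k(r/z)^k(N/r)^k$ in the second identity shows that $\|H_A(z)-H_{A'}(z)\|\le Cg(A,A')$.

The matrix
$$Q(A)=U^\top\hat U\hat U^\top U=\frac1{2\pi\mathrm i}\oint_{\mathcal C}S^{-1}\big(H_A(z)-I\big)\,dz$$
therefore satisfies $\|Q(A)-Q(A')\|\le Cg(A,A')$. Since $Q(P)=I$ and $\tau$ is small, $\|Q(A)-I\|\le1/2$. Hence $Q(A)^{-1/2}$ is bounded and obeys the same Lipschitz estimate.

The polar factor of $\hat U^\top U$ is $\hat U^\top UQ^{-1/2}$. Let $f(z)=(\pm z)^{1/2}$ on $\pm\operatorname{Re}z>0$. The aligned embedding is
$$\hat U|\hat S|^{1/2}\hat U^\top UQ^{-1/2}=\frac1{2\pi\mathrm i}\oint_{\mathcal C}f(z)(z-N)^{-1}UH_A(z)\,dz\;Q^{-1/2}.$$
The expansion and both bounds follow with
$$B_k(A)=\frac{n^{-1/2}}{2\pi\mathrm i}\oint_{\mathcal C}\frac{f(z)}z\Big(\frac rz\Big)^kH_A(z)\,dz\;Q(A)^{-1/2}.$$
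Finally, $H_P(z)=z(z-S)^{-1}$ gives the value of $B_k(P)$. ∎

**Lemma 2.** *(i) There is an event $\mathcal E$ of probability tending to one, possibly on an enlarged probability space, such that $\mathbb E[1_{\mathcal E}\|\delta_i\|^2]\le C\mu/r^2$ for all $i$.*

*(ii) If $n\mu\to\infty$, then $\max_i\|\delta_i\|\le CR\Delta/r^2$ w.h.p.*

*Proof.* Suppose first that $\rho<1/2$, so that $\mu\ge\Delta/2$. Part (i) follows from Lemma 5(ii). Lemma 5(iv) gives $\max_i\|\delta_i\|\le C(1+\psi(\Delta)/r)$ w.h.p., and this is at most $CR\Delta/r^2$ by (3) and $r\le\Delta$.

Now let $\rho\ge1/2$, and put $t_0=\log(1/\rho)\le2(1-\rho)$. Start from $A(0)$ with the law of $A_2$. Resample each entry $\{j,k\}$ from Bernoulli$(P_{jk})$ at the rings of an independent Poisson clock of rate one. The resulting chain $A(t)$ is stationary and reversible, and we may take $(A_2,A_1)=(A(0),A(t_0))$.

*Step 1: the effect of one edge.* In the notation of Lemma 5, let $K=K_0+1$ and
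$$\mathcal A=\Big\{A\in\mathcal G_K:\ \|N\|\le r/10,\ \max_i\omega_i\le C_K\big(1+\psi(\Delta)/r\big)\Big\}.$$
By (3), $\max_i\omega_i\le Cr$ on $\mathcal A$. Let $\mathcal A^+$ be the set of adjacency matrices within one edge flip of $\mathcal A$. All matrices within two flips of $\mathcal A$ lie in $\mathcal G$. For $A,A'\in\mathcal G$,
$$w(A')-w(A)=\frac\zeta r(I-\zeta N'/r)^{-1}(A'-A)w(A)=\frac\zeta r(I-\zeta N/r)^{-1}(A'-A)w(A').$$
The first form shows that each of two successive flips from $\mathcal A$ changes every $\omega_i$ by at most $C$. In particular, $\mathcal A^+\subset\mathcal G_{K'}$ for a constant $K'$.

If $A\in\mathcal A^+$ and $A_{jk}=0$, let $\phi_i^{jk}(A)$ be the change in $w_i$ caused by adding the edge $\{j,k\}$. Otherwise let $\phi_i^{jk}(A)=0$. The second form gives
$$r\|\phi_i^{jk}(A)\|\le C\big(a_{ij}(1+\omega_k)+a_{ik}(1+\omega_j)\big),\qquad a_{ij}=\tfrac12\sum_{m\ge0}\big|\big((N/r)^m\big)_{ij}\big|.$$
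Minkowski's inequality gives $\sum_ja_{ij}^2\le1$. Using $P_{jk}\le\gamma$ and the convexity and scaling of $\Phi$, we obtain for $A\in\mathcal A^+$ and $s\ge0$
$$\sum_{j\le k}P_{jk}\|\phi_i^{jk}\|^2\le\frac{C\Delta}{r^2},\qquad\sum_{j\le k}P_{jk}\Phi\big(sr\|\phi_i^{jk}\|\big)\le\frac\Delta n\sum_k\Phi\big(C_2s(1+\omega_k)\big).\tag{9}$$
Define
$$\Lambda_s=\int_0^{t_0}1\{A(t)\in\mathcal A^+\}\,\frac\Delta n\sum_k\Phi\big(C_2s(1+\omega_k(A(t)))\big)\,dt .$$
This quantity does not depend on $i$. By (6),
$$\Lambda_s\le2\mu\,\Phi(Cs)\quad\text{whenever }C_2s\le b.\tag{10}$$

*Step 2: two martingales.* An absent edge $\{j,k\}$ is added at rate $P_{jk}$. Hence
$$M_i(t)=\sum_{\substack{t'\le t:\ \text{an edge }\{j,k\}\\\text{is added at }t'}}\phi_i^{jk}(A(t'-))-\int_0^t\sum_{j\le k}P_{jk}\phi_i^{jk}(A(t'))\,dt'$$
is a martingale. Define $\tilde M_i$ in the same way from the right-continuous version of the reversed chain $t\mapsto A(t_0-t)$. It has the same law as $M_i$.

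Additions in the reversed chain are deletions in the original chain. The two integrals over corresponding time intervals are equal. Therefore, if the chain stays in $\mathcal A^+$ throughout $[0,t]$,
$$w_i(A(t))-w_i(A(0))=M_i(t)-\big[\tilde M_i(t_0)-\tilde M_i((t_0-t)-)\big],\tag{11}$$
with the convention $\tilde M_i(0-)=0$.

*Step 3: the chain stays in $\mathcal A$ w.h.p.* The expected number of rings is at most $n^2$. The state after each ring has the stationary law and is independent of the total number of rings. By Lemma 5(i), Lemma 5(iv) and a union bound, the chain w.h.p. never visits $\mathcal G_K\setminus\mathcal A$. By Lemma 5(iii), w.h.p. $A(0)\in\mathcal G_K$ and
$$\frac1n\sum_ie^{2b\omega_i(A(0))}\le e^{2bK_0}.$$

Take $s=16b/r$. Then (10) gives $\Lambda_s\le C\Delta b^2/r^2\le C$. By (9) and Lemma 6(ii), $\mathbb E\exp(8b\sup_t\|M_i(t)\|)\le C$. Hence
$$m_i=\sup_t\|M_i(t)\|+2\sup_t\|\tilde M_i(t)\|$$
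satisfies $\mathbb Ee^{2bm_i}\le C$. By Markov's inequality, $n^{-1}\sum_ie^{2bm_i}\le e^b$ w.h.p.

On these events $A(0)\in\mathcal A$. Suppose the chain first leaves $\mathcal A$ at a time $t\le t_0$. Then (11) holds at $t$, so $\omega_i(A(t))\le\omega_i(A(0))+m_i$. The Cauchy–Schwarz inequality gives
$$\frac1n\sum_ie^{b\omega_i(A(t))}\le e^{b(K_0+1/2)}.$$
Thus $A(t)\in\mathcal G_K\setminus\mathcal A$, a contradiction.

Let $\mathcal E$ be the event that the chain stays in $\mathcal A$. On $\mathcal E$ we have $\delta_i=M_i(t_0)-\tilde M_i(t_0)$. By (9), $\mathbb E\|M_i(t_0)\|^2\le Ct_0\Delta/r^2\le C\mu/r^2$. This proves (i).

*Step 4: the uniform bound.* Put
$$\theta=\frac{\ell}{16R},\qquad s=\frac{c_1\theta r}{\Delta},\qquad h=\Delta(e^{\theta/\Delta}-1)=\theta+\Delta\Phi(\theta/\Delta),$$
where $c_1$ is a small constant. By (2),
$$\theta/\Delta\le\tfrac1{16}\min\{y,\log(e+y)\}\le\tfrac18\log(1+y).$$
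Hence $h\le\Delta y/8=\ell/(8\psi(\mu))$, and so
$$2h\le\min\{L/\psi(\mu),\ \ell/2\}.\tag{12}$$

We claim that $\Lambda_s\le\sigma:=2\mu\Phi(2h)$ w.h.p. If $C_2s\le b$, this follows from (10), because $s\le c_1h$. If $C_2s>b$, then $h\ge b\to\infty$. Moreover $C_2s/r\le\theta/\Delta\le C\log L\le b/4$, so Lemma 5(iv) applies with $K'$ and $t=C_2s$. For $c_1$ small, it gives by stationarity
$$\mathbb E\Lambda_s\le4\mu\exp\big(Cs+\Delta\Phi(Cs/r)\big)\le4\mu e^h .$$
The claim then follows from Markov's inequality.

By (5) and (12), $\sigma\le\min\{8L,2\mu e^{\ell/2}\}$. If $\mu\ge n^{-1/2}$, then $L\le2\ell$ and $n(e^\sigma-1)\le e^{18\ell}$. If $\mu<n^{-1/2}$, then $\sigma\le2n^{-1/4}$ and $n(e^\sigma-1)\le4e^{3\ell/2}$. In both cases Lemma 6(ii) gives
$$\mathbb P\Big(\max_isr\|M_i(t_0)\|\ge20\ell,\ \Lambda_s\le\sigma\Big)\le\frac{n(e^\sigma-1)}{\cosh(20\ell)-1}\to0 .$$
The same argument applies to $\tilde M_i$. Since $\ell/(sr)=16R\Delta/(c_1r^2)$, part (ii) follows. ∎

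**Lemma 3.** *W.h.p., $\|Eu\|_{2\to\infty}\le C\psi(\mu)$ and $\|N_1Eu\|_{2\to\infty}\le Cr\psi(\mu)$.*

*Proof.* Lemma 6(i) and a union bound give the first claim. They also give $\max_i\sum_j|E_{ij}|\le2\mu+C\psi(\mu)$ w.h.p. Since $\mu\le\sqrt{2\Delta\mu}\le r\psi(\mu)$, the terms with $j=i$ or $k=i$ in
$$(N_1Eu)_i=\sum_{j,k}N_1(i,j)E_{jk}u_k$$
contribute at most $Cr\psi(\mu)$.

Condition on row $i$ of $N_1$, and suppose it has norm at most $r$. By Lemma 5(i), this holds for all rows w.h.p. The remaining terms, grouped by the unordered pair $\{j,k\}$, are independent, centered and bounded by $C$. Their total variance is at most $C\mu r^2$. Apply Lemma 6(i) with $a=Cr$ and $x=\mu$, and take a union bound over $i$. ∎

**Lemma 4.** *Assume Condition 3 and $n\mu\to\infty$. W.h.p. there is a vertex $i$ such that $\|(Y_2)_i\|\le C\sqrt\gamma$ and $\|(EA_2U|S|^{-3/2})_i\|\ge c\varepsilon_n$.*

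*Proof.* By the Perron–Frobenius theorem, one column $u^*$ of $u$ is positive, up to a sign that we ignore. Its entries are at most $1/\kappa$ and $\|u^*\|^2=n$, so $\sum_ju_j^*\ge\kappa n$. The eigenvalue equation then gives $u_j^*\ge\kappa^2$ for all $j$. Put $v=A_2u^*/\Delta$. Then
$$\|(EA_2U|S|^{-3/2})_i\|\ge\sqrt\gamma\,|(Ev)_i|/\Delta,$$
so we look for a suitable vertex with $|(Ev)_i|\ge cR$.

*Step 1: anti-concentration.* Let $\Sigma=\sum_k\xi_kv_k$, with fixed weights $v_k\ge x>0$ and independent $\xi_k\sim\text{Bernoulli}(q_k)$, where $q_k\le1-\kappa$. Let $\nu=\sum_kq_k$. We claim that for some $a$,
$$\mathbb P(\Sigma\le a)\ge c,\qquad\mathbb P\big(\Sigma\ge a+cx\max(1,\sqrt\nu)\big)\ge c\min(1,\nu).\tag{13}$$
Write $\mathcal Q(\xi,t)=\sup_z\mathbb P(z\le\xi\le z+t)$. The Kolmogorov–Rogozin inequality (Rogozin, 1961) states that for independent real variables $\chi_k$,
$$\mathcal Q\Big(\sum_k\chi_k,t\Big)\le C\Big(\sum_k\big(1-\mathcal Q(\chi_k,t)\big)\Big)^{-1/2}.$$
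It gives $\mathcal Q(\Sigma,x/2)\le C/\sqrt\nu$. If $\nu$ exceeds a large constant, then $\mathcal Q(\Sigma,cx\sqrt\nu)\le1/2$, and we take $a$ to be a lower quartile of $\Sigma$. Otherwise we take $a=0$ and use $e^{-\nu/\kappa}\le\mathbb P(\Sigma=0)\le e^{-\nu}$. This proves (13).

Now add $m$ independent sums of this kind, each with $\sum_kq_k\ge\nu$. Consider the event that all of them are low in the sense of (13), and the event that all are high. For any given real number, one of these events places the total at distance at least $cxm\max(1,\sqrt\nu)$ from it. Each event has probability at least $(c\min(1,\nu))^m$.

*Step 2: independent trials.* Fix disjoint vertex sets $V_1,V_2,V_3$ of size $\lfloor n/3\rfloor$. For a small constant $c_2$, put
$$m=\max\{1,\lfloor c_2\min(L,\psi(\mu))\rfloor\}.$$
Given $x>0$, let $J$ be the set of $k\in V_2$ that have at least $x\Delta$ neighbors in $V_3$ in the graph $A_2$. Then $v_k\ge\kappa^2x$ for $k\in J$. Suppose each $k\in V_2$ belongs to $J$ with probability at least $\pi_0$, where
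$$\pi_0\ge\tfrac12e^{-\ell/(8m)}.\tag{14}$$

These events are independent, and $\pi_0\ge\frac12n^{-3/8}$. The set $J$ is also independent of the edges between $V_1$ and $V_2$. By Chernoff's bound, w.h.p. every set $J_i=\{k\in J:A_2(i,k)=0\}$, $i\in V_1$, has at least $cn\pi_0$ elements. Since $\|Y_2\|_F^2\le2d\Delta$ on $\mathcal G$, the set $V_1'=\{i\in V_1:\|(Y_2)_i\|^2\le12d\gamma\}$ has at least $n/7$ elements w.h.p.

Condition on $A_2$, and on all entries of $A_1$ except those on the pairs $\{i,k\}$ with $i\in V_1'$ and $k\in J_i$. The free entries are independent Bernoulli variables with parameters $(1-\rho)P_{ik}\in[\kappa\mu/n,1-\kappa]$. For $i\in V_1'$, the variable $(Ev)_i$ equals $\sum_{k\in J_i}A_1(i,k)v_k$ plus a constant. Split $J_i$ into $m$ nearly equal groups. By Step 1, the events
$$|(Ev)_i|\ge cx\max\{m,\sqrt{m\mu\pi_0}\},\qquad i\in V_1',\tag{15}$$
are conditionally independent, and each has probability at least $(c\min(1,\mu/m))^me^{-\ell/8}$. The constant $c$ here does not depend on $c_2$.

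We have $\min(L,\psi(\mu))\log(e+L/\mu)\le CL$. So if $m>1$ and $c_2$ is small, then $(c\min(1,\mu/m))^m\ge n^{-1/4}$. If $m=1$, this quantity is $c\min(1,\mu)$. In either case the probabilities of the events (15) sum to at least $c\min(e^{7\ell/8},n^{3/8})\to\infty$. Hence one of them occurs w.h.p.

*Step 3: the choice of $x$.* First take $x=\kappa/4$. Since $\Delta\to\infty$, we may take $\pi_0=1/2$. The right side of (15) is then at least $c\psi(\mu)$: use $\sqrt{m\mu}$ if $\mu\ge L$, and $m$ otherwise.

Next take $x=c_3y/\log(e+y)$, with $c_3$ a small constant. If $x<1$, then $R\le C\psi(\mu)$ and the first choice suffices. If $x\ge1$, then $y\ge1$, so $\psi(\mu)<L$ and $c\psi(\mu)\le m\le2\psi(\mu)$. Also $\Delta\le x\Delta\le6L$. For $p'\le1/2$ and $1\le j\le n'$,
$$\mathbb P(\mathrm{Bin}(n',p')=j)\ge(n'p'/j)^je^{-2n'p'}.$$
With $n'=\lfloor n/3\rfloor$, $p'=\kappa\gamma$ and $j=\lceil x\Delta\rceil$, stochastic domination lets us take
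$$\pi_0=e^{-Cx\Delta\log(ex)}\ge e^{-Cc_3\ell/\psi(\mu)}.$$
This satisfies (14) for $c_3$ small. The right side of (15) is then at least $cxm\ge cR$. ∎

**Lemma 5.** *Let $A$ have the law of $A_1$. Let $\mathcal G_K$ be the set of adjacency matrices in $\mathcal G$ with $n^{-1}\sum_je^{b\omega_j}\le e^{Kb}$.*

*(i) $\mathbb P(\|N\|>r/10)\le n^{-10}$.*

*(ii) $\mathbb E[1_{\mathcal G}\|w_i-u_i\|^2]\le C\Delta/r^2$ for all $i$.*

*(iii) For a constant $K_0$, w.h.p. $A\in\mathcal G$ and $n^{-1}\sum_je^{2b\omega_j}\le e^{2bK_0}$. In particular, $A\in\mathcal G_{K_0}$ w.h.p.*

*(iv) For each $K$ there is a constant $C_K$ such that, for $0\le t\le rb/4$,*
$$\mathbb E[1_{\mathcal G_K}e^{t\omega_i}]\le2\exp\big(2t/\kappa+\Delta\Phi(C_Kt/r)\big),$$
*and*
$$\mathbb P\Big(A\in\mathcal G_K,\ \max_i\omega_i>C_K\big(1+\psi(\Delta)/r\big)\Big)\le n^{-10}.$$
*Hence, by (iii), $\max_i\omega_i\le C(1+\psi(\Delta)/r)$ w.h.p.*

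*Proof.* (i) We use Theorem 2.1 of Le et al. (2017), with no edge reweighted. It states that for a graph with independent edges of probability at most $\gamma$, and any $t\ge1$, with probability at least $1-n^{-t}$,
$$\|A-\mathbb EA\|\le Ct^{3/2}\big(\sqrt{n\gamma}+\sqrt{d_{\max}}\big),$$
where $d_{\max}$ is the maximum degree. Loops change the left side by at most one. By Lemma 6(i), $d_{\max}\le\Delta+20\psi(\Delta)$ except with probability $2n^{-15}$. Take $t=11$, use (3), and choose $C_1$ large.

(ii) Let $N^{(i)}$ be $N$ with row and column $i$ deleted. If $\|N^{(i)}\|\le r/8$, define $w_j^{(i)}$, $j\ne i$, from $N^{(i)}$ and $(u_j)_{j\ne i}$ in the same way as $w_j$. Otherwise put $w_j^{(i)}=u_j$. These vectors are independent of row $i$ of $N$. Set
$$\Xi_i=\sum_{j\ne i}N_{ij}w_j^{(i)}.$$
On $\mathcal G$ we have $w=u+\zeta Nw/r$. On the coordinates $j\ne i$, this gives $w-w^{(i)}=(\zeta/r)(I-\zeta N^{(i)}/r)^{-1}N_{\cdot i}\,w_i$. Therefore
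$$\sum_{j\ne i}\|w_j-w_j^{(i)}\|^2\le\omega_i^2/49.\tag{16}$$
Row $i$ of the same equation, with (16), gives $\|w_i-u_i\|\le(\|\Xi_i\|+2\|N_{i\cdot}\|\omega_i)/r$. Since $\|N_{i\cdot}\|\le r/8$,
$$\omega_i\le2/\kappa+2\|\Xi_i\|/r,\qquad\|w_i-u_i\|\le C(\|\Xi_i\|+\|N_{i\cdot}\|)/r.\tag{17}$$
Both $\|\Xi_i\|^2$ and $\|N_{i\cdot}\|^2$ have mean at most $C\Delta$. This proves (ii).

(iii) Put $F(s)=n^{-1}\sum_j\Phi(s\omega_j)$ and $F_i(s)=n^{-1}\sum_{j\ne i}\Phi(s\|w_j^{(i)}\|)$. By (16), on $\mathcal G$ we have $\|w_j^{(i)}\|\le\omega_j+a_j\omega_i$ with $a_j\ge0$ and $\sum_ja_j^2\le1$. Convexity and scaling of $\Phi$ give the first inequality below, and Lemma 6(i) gives the second:
$$F_i(s)\le F(2s)\ \text{ on }\mathcal G,\qquad\mathbb E\big[\cosh(s\|\Xi_i\|)\mid N^{(i)}\big]\le e^{\Delta F_i(s)}.\tag{18}$$

Let $\beta=8b/\kappa$. At least two rows of $u$ are nonzero, so $F$ and $F_i$ increase continuously from $0$ to $\infty$. Define $s_*$ and $s_i$ by $F(s_*)=F_i(s_i)=e^\beta$. Then $s_i$ depends only on $N^{(i)}$, and $s_*\le2s_i$ on $\mathcal G$.

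Since $e^x\le2\Phi(x)+2$, the numbers $x_j=s_i\|w_j^{(i)}\|/\beta$, with $x_i=0$, satisfy the hypothesis of (6) with $K=2$. Hence $F_i(4s_i/r)\le\Phi(C\beta/r)\le C/\Delta$. By (18), $\mathbb E\exp(4s_i\|\Xi_i\|/r)\le C$. By Markov's inequality, the average of these exponentials over $i$ is at most $e^{\beta/2}$ w.h.p. On this event and $\mathcal G$, (17) gives
$$e^\beta=F(s_*)\le\frac1n\sum_ie^{s_*\omega_i}\le e^{2s_*/\kappa+\beta/2}.$$
Thus $s_*\ge\kappa\beta/4=2b$, and $n^{-1}\sum_je^{2b\omega_j}\le2e^\beta+2$. We may take $K_0=5/\kappa$.

(iv) On $\mathcal G_K$, (6) and (18) give $F_i(s)\le\Phi(C_Ks)$ for $s\le b/2$, with $C_K\ge1$. This inequality defines an event that depends only on $N^{(i)}$. Hence
$$\mathbb E[1_{\mathcal G_K}\cosh(s\|\Xi_i\|)]\le e^{\Delta\Phi(C_Ks)}.$$
With $s=2t/r$ and (17), this gives the first bound after enlarging $C_K$. For the second, take $s=L/(C_K\psi(\Delta))\le\log(e+L)\le b/2$. By (5), $\mathbb P(A\in\mathcal G_K,\ s\|\Xi_i\|\ge20L)\le2n^{-16}$. A union bound and (17) finish the proof. ∎

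The last lemma is a form of the inequality of Pinelis (1994). We include the short proof.

**Lemma 6.** *(i) Let $\xi_j$ be finitely many independent, bounded, centered vectors in a Hilbert space. Then*
$$\mathbb E\cosh\Big\|\sum_j\xi_j\Big\|\le\exp\Big(\sum_j\mathbb E\Phi(\|\xi_j\|)\Big).$$
*If $\|\xi_j\|\le a$ and $\sum_j\mathbb E\|\xi_j\|^2\le a^2x$, then $\|\sum_j\xi_j\|\le20a\psi(x)$ except with probability $2n^{-16}$.*

*(ii) Assign a vector in a Hilbert space to each transition of a finite continuous-time Markov chain. Let $M(t)$ be the compensated sum of these vectors along the path. Let $\Lambda(t)$ be the compensator of the sum of $\Phi$ of their norms. Then for $x,\sigma>0$,*
$$\mathbb P\Big(\sup_{t\le t_0}\|M(t)\|\ge x,\ \Lambda(t_0)\le\sigma\Big)\le\frac{e^\sigma-1}{\cosh x-1}.$$

*Proof.* The Hessian of $G(z)=\cosh\|z\|$ has norm at most $G(z)$, and $G(z+z')\le e^{\|z'\|}G(z)$. Taylor's formula with integral remainder gives
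$$G(z+z')\le\big(1+\Phi(\|z'\|)\big)G(z)+\langle\nabla G(z),z'\rangle.$$
Adding one summand at a time proves the first claim of (i). For the second, multiply the summands by $L/(a\psi(x))$, and use the scaling of $\Phi$, (5) and Markov's inequality.

In (ii), the same Taylor bound shows that the drift of $G(M(t))$ is at most $G(M(t))\Lambda'(t)$. So $e^{-\Lambda}G(M)$ is a supermartingale. Stop it at $t_1=\min(t_0,\inf\{t:\Lambda(t)>\sigma\})$. Since $\Lambda$ is continuous, $\mathbb EG(M(t_1))\le e^\sigma$. Doob's inequality for the nonnegative submartingale $G(M(\min(t,t_1)))-1$ gives the result. ∎
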